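# REPEATED COMPOSITION OF INCONSISTENT POSITIVE DISTRIBUTIONS: LIMIT CYCLES OR UNIVERSALITY

Claude

*Autonomous unpublished manuscript*

We study right-nested compositional expressions in which the sets are repeated periodically. Their values are the iterates of proportional fitting from the uniform distribution. The input distributions are strictly positive and need not be consistent, and the variables have finite domains of unrestricted size. We prove a dichotomy for the base scheme $\mathcal H$. If $\mathcal H$ is acyclic and avoids a configuration of four sets called a *relay*, the values are exactly periodic after the first round. For every other $\mathcal H$, some periodic order is *universal*: with suitable domains and inputs, it follows any prescribed continuous self-map of a cube forever, with an arbitrarily small error per step. This happens even for six two-way tables on a tree, each fitted once per round. We then allow an arbitrary positive initial distribution. A limit cycle exists for all periodic orders and all inputs if and only if $\mathcal H$ is star-like about each of its maximal sets. For a fixed ordering of pairwise incomparable sets, it exists for all inputs if and only if some rotation of the ordering is a junction path. In both cases the alternative is again universality.

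*Keywords:* compositional expression, iterative proportional fitting, inconsistent marginals, acyclic hypergraph, star-like set system, limit cycle

*Classification:* 05C65, 37N40, 62H17, 68T37

## 1. INTRODUCTION

Tables obtained from different sources seldom agree on their common variables. Jiroušek's composition operator $\triangleright$ [7] pools them all the same, but the result depends on the order of composition. Malvestuto [10] studied this dependence for compositional expressions formed from distinct sets. He proved that all expressions with base scheme $\mathcal H$ and key (leftmost set) $X$ are equivalent exactly when $\mathcal H$ is star-like with centre $X$. Marginalization was treated in [11]. One of the problems left open in [10] is the study of expressions in which sets recur.

The most widely used expressions of this kind have the form

$$\cdots\triangleright\Big(X_2\triangleright\big(X_1\triangleright(X_n\triangleright\cdots\triangleright(X_2\triangleright X_1)\cdots)\big)\Big).$$

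Evaluating them is the iterative proportional fitting procedure [5], which consults the sources in turn, round after round. For consistent sources its behaviour is described by a theorem of Csiszár [4, Theorem 3.2].

**Theorem 1.1.** If the input distributions have a common extension, then cyclic proportional fitting from a strictly positive distribution $q$ converges to the $I$-projection of $q$ onto the set of common extensions.

Without consistency, the most that can be expected is a *limit cycle*, that is, one limit for each position in the round. Vomlel [13] reports that the procedure tends to enter such cycles. For two marginals a limit cycle always exists, as proved by Gietl and Reffel [6] (see also [3]). Asci and Piccioni [1] proved its existence for a family of $2\times2\times2$ tables. On an acyclic scheme, pairwise consistent tables have a common extension [14], so Theorem 1.1 applies. These results leave open the case most relevant to compositional models, in which the scheme is acyclic and the sources disagree.

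We determine, for strictly positive inputs on arbitrary finite domains, which schemes guarantee a limit cycle. Acyclicity turns out to be insufficient, and there is exactly one further obstruction. Our main result (Theorem 5.2) is the following.

> If $\mathcal H$ is acyclic and contains no relay, repeated composition is exactly periodic after one round. Otherwise some periodic order, using each set once or twice per round, is universal.

Universality, defined in Section 3, means that the procedure can imitate every continuous dynamical system on a cube, provided the domains are large enough. It implies that some inputs produce no asymptotic period of any length.

In statistics the procedure often starts from a given table, called the *seed*. With arbitrary positive seeds we obtain two more characterizations (Theorems 6.1 and 7.1).

> Every periodic order on $\mathcal H$ always has a limit cycle if and only if $\mathcal H$ is star-like with centre $X$ for every maximal $X\in\mathcal H$.

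> An ordering of pairwise incomparable sets always has a limit cycle if and only if one of its rotations is a junction path.

Thus the condition found in [10] for the equivalence of finite expressions also governs the convergence of infinite ones.

Section 2 fixes notation, and Section 3 develops tools for proving universality. Section 4 applies them to four basic orders. Sections 5–7 prove the three characterizations, and Section 8 lists open questions. The construction for cycles, which is needed to complete the characterizations, is given in the Appendix.

## 2. PRELIMINARIES

### 2.1. Set systems

Let $\mathcal H$ be a finite system of nonempty sets of variables, with finite union $V$. We write $AB$ for $\{A,B\}$. The system is *reduced* if none of its sets contains another. It is *star-like with centre* $X\in\mathcal H$ if $Y\cap Z\subseteq X$ for all distinct $Y,Z\in\mathcal H$.

Two variables are adjacent in the *graph* of $\mathcal H$ if some set contains both. The system is *acyclic* if this graph is chordal and every clique lies in a set of $\mathcal H$. Equivalently [2], the maximal sets are the nodes of a *junction tree*, that is, a tree in which the nodes containing any given variable form a subtree. Intersecting all sets with a fixed subset of $V$ preserves acyclicity.

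### 2.2. Schedules

All input distributions are strictly positive probability distributions on finite domains. For $f$ on $X$ and $p$ on $Y$,

$$f\triangleright p=\frac{f\times p}{p^{\downarrow X\cap Y}},$$

where $p^{\downarrow Z}$ is the marginal of $p$ on $Z$. A *database* gives one distribution $f_X$ for each $X\in\mathcal H$. Statements about all databases refer to all choices of finite domains.

A *schedule* over $\mathcal H$ is a sequence $\alpha=(X_1,\dots,X_n)$ of sets of $\mathcal H$ in which every set occurs at least once. We extend it periodically. Given a database and a *seed* $q$ on $V$, the *iterates* are

$$p_0=q,\qquad p_k=f_{X_k}\triangleright p_{k-1}.$$

One pass through $\alpha$ is a *round*. The iterates *have a limit cycle* if $(p_{kn+i})_{k\ge0}$ converges for each $i$.

The seed is uniform unless we say otherwise. Composition commutes with extension by independent uniform variables. Hence, for $k\ge n$, the iterate $p_k$ is the value of the expression

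$$\theta(X_1,\dots,X_k)=X_k\triangleright\big(X_{k-1}\triangleright\cdots\triangleright(X_2\triangleright X_1)\cdots\big).$$

We call two expressions *equivalent* if they have the same value for every database.

**Remark 2.1.** Let $p$ be on $V$ and $f$ on $X$. If $\varphi$ is a positive function of variables in $X$, then $f\triangleright(\varphi p)=f\triangleright p$. So a run of steps on subsets of $X$ has no effect when it is directly followed by a step on $X$. Also, rescaling the inputs by constants only rescales the iterates. We therefore omit normalizing constants in our constructions.

**Lemma 2.2.** Let $W\subseteq V$ and $K\subseteq V-W$, and suppose that $X-W=K$ for every $X\in\mathcal H$ meeting $W$. Let $p=p'\times c$, where $p'$ is a distribution on $V-W$ and $c(\cdot\mid v)$ is a distribution on $W$ for each $K$-tuple $v$. A step on $X$ preserves this form. It composes $f_X^{\downarrow X-W}$ with $p'$ and, if $X$ meets $W$, it composes $f_X(\cdot\mid v)$ with each $c(\cdot\mid v)$.

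*Proof.* If $X$ misses $W$, then $p^{\downarrow X}=p'^{\downarrow X}$. Otherwise $p^{\downarrow X}=p'^{\downarrow K}\times c^{\downarrow X\cap W}$ and $f_X=f_X^{\downarrow K}\times f_X(\cdot\mid v)$. Substitute these in the definition of $\triangleright$. □

## 3. UNIVERSAL SCHEDULES

Let $Q=[1,2]^e$, with the maximum norm. A schedule of length $n$ is *universal* if, for every $e\ge1$, every continuous $g:Q\to Q$ and every $\delta>0$, there exist

- finite domains, and databases depending continuously on $\lambda\in Q$,
- integers $k_0\ge0$ and $k_1\ge1$, and
- a continuous map $R$ from the closed simplex of distributions on $V$ to $Q$,

such that, for every $\lambda$, the *readings* $z_k=R(p_{k_0+kk_1n})$ satisfy

$$|z_0-\lambda|<\delta,\qquad |z_{k+1}-g(z_k)|<\delta\quad\text{for all }k\ge0.\tag{1}$$

It is *universal with seeds* if this can be achieved using positive seeds that depend continuously on $\lambda$.

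The usual interval-covering argument (cf. [9]) shows that universality implies chaotic behaviour.

**Lemma 3.1.** Let a schedule be universal, possibly with seeds. For suitable domains and $k_0,k_1$, there are disjoint closed sets $Z_0,Z_1$ of distributions with the following property. For every binary sequence $(i_k)$, some input gives $p_{k_0+kk_1n}\in Z_{i_k}$ for all $k$. In particular, for some input there is no $P\ge1$ with $p_{k+P}-p_k\to0$.

*Proof.* Take $e=1$, $\delta=0.1$, $J_0=[1.2,1.4]$ and $J_1=[1.6,1.8]$. Choose $g$ mapping each $J_i$ onto $Q$, and put $Z_i=R^{-1}(J_i)$. Each $z_k$ is continuous in $\lambda$, and the range of $z_0$ contains $J_0\cup J_1$.

Suppose that the image of a closed interval under $z_k$ contains $J_0\cup J_1$. Some closed subinterval is mapped onto $J_{i_k}$, and by (1) its image under $z_{k+1}$ contains $J_0\cup J_1$. Choose $\lambda$ in the resulting nested intervals. For the last assertion, take $(i_k)$ not eventually periodic. □

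### 3.1. Transfer of universality

Suppose that each of finitely many new variables $U$ is assigned a nonempty *carrier* $\operatorname{car}(U)\subseteq V$. The *trace* of a set $X$ is

$$\widehat X=\{U:\operatorname{car}(U)\subseteq X\}.$$

A schedule $\alpha$ *contracts* to a schedule $\beta$ on the new variables if $\alpha$ can be cut into consecutive segments such that the traces of their last sets form $\beta$, and every trace in a segment is contained in the last one. The next proof uses additive secret sharing (see, e.g., [8]).

**Lemma 3.2.** If $\alpha$ contracts to $\beta$ and $\beta$ is universal (with seeds), then $\alpha$ is universal (with seeds).

*Proof.* Identify the domain of each new variable with a cyclic group. Let a value of an old variable consist of a dummy bit and one *share* in $\operatorname{dom}(U)$ for each $U$ whose carrier contains that variable. Let $\sigma$ assign to each $U$ the sum of its shares. Lift a distribution $p$ on the new variables to $p\circ\sigma$. The uniform distribution lifts to the uniform distribution.

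Fix an $X$-tuple. It determines the variables in $\widehat X$. Every other new variable has a share outside $X$, so all joint values of these other variables occur equally often among the completions of the tuple. Consequently

$$(p\circ\sigma)^{\downarrow X}=\text{const}\times(p^{\downarrow\widehat X}\circ\sigma),$$

and lifting commutes with composition.

Give $X$ the lift of $f_{\widehat X}$ if $\widehat X$ occurs in $\beta$, and the uniform distribution otherwise. By Remark 2.1, the iterates at the ends of the segments are the lifts of the iterates of $\beta$. Take readings after pushing them forward by $\sigma$. □

### 3.2. Quotient maps

A *quotient map* is a self-map $\Phi$ of $(0,\infty)^d$ of the form

$$\Phi_r(x)=\Big(\sum_{s=0}^{d}\sum_{t=0}^{r-1}\kappa_{rst}\frac{x_s}{x_t}\Big)^{-1}\qquad(1\le r\le d),\tag{2}$$

where $x_0=1$. The coefficients are nonnegative, and for each $r$ at least one is positive. A *term* is a triple $\tau=(r,s,t)$ with $\kappa_\tau>0$. When a triple $\tau$ is under discussion, $r,s,t$ denote its components. We write $\pi$ for projection onto the first $e$ coordinates and $\mathbf 1$ for the all-ones vector.

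**Lemma 3.3.** Given $g$ and $\delta$, there are a continuous $\Psi:(0,\infty)^e\to Q$ with $|\Psi-g|<\delta/2$ on $Q$, an integer $m\ge1$, and quotient maps $\Phi_\lambda$, $\lambda\in Q$, having the same terms and continuously varying coefficients, such that

(a) $\pi\Phi_\lambda^2(\mathbf 1)=\lambda$;

(b) $\pi\circ\Phi_\lambda^{2m}=\Psi\circ\pi$;

(c) the ranges of all the maps $\Phi_\lambda^{4m}$ lie in one compact subset of $(0,\infty)^d$.

*Proof.* Substitute $\xi_i=x_i/(1+x_i)$, and extend $g$ to a continuous map of $\xi\in[0,1]^e$ into $Q$. Let $\Psi$ be a Bernstein polynomial of this map of sufficiently high degree. Its values are convex combinations of points of $Q$. Since $1-\xi_i=1/(1+x_i)$, it is obtained from $x$ and positive constants by additions, multiplications and divisions.

One application of (2) can produce $c\,x_t/x_s$ or $1/(x_s+x_{s'})$. This includes copies, constants and reciprocals. Hence $\Psi$ can be computed by coordinates arranged in layers $0,1,\dots,2m-3$. Layer $0$ holds the argument, each later layer is computed from the preceding one, and layer $2m-3$ holds the result.

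Add two more layers of $e$ coordinates and close the loop. Layers $2m-2$, $2m-1$ and $0$ are obtained from their predecessors by

$$x_i\mapsto x_i/\lambda_i,\qquad x_i\mapsto1/(\lambda_ix_i),\qquad x_i\mapsto1/x_i,$$

respectively. Number the coordinates layer by layer. The condition $t<r$ holds, since the update of layer $0$ uses only $t=0$.

Properties (a) and (b) follow directly. From time $2m$ onwards, layer $0$ lies in $Q$. At time $4m$, layer $i$ is a continuous function of $\lambda$ and of layer $0$ at time $4m-i$. This proves (c). □

Fix $g$, $\delta$ and these maps. A *machine* consists of an open orthant $\mathcal S=(0,\infty)^N$, maps $T_\lambda:\mathcal S\to\mathcal S$, points $y_\lambda\in\mathcal S$ and a map $\rho:\mathcal S\to(0,\infty)^d$. These are required to be jointly continuous in their arguments and $\lambda$, and to satisfy two conditions.

(M1) For some $j\ge1$ and $j_0\ge0$, $\ \rho\circ T_\lambda^j=\Phi_\lambda^2\circ\rho$ and $\rho(T_\lambda^{j_0}y_\lambda)=\Phi_\lambda^2(\mathbf 1)$.

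(M2) For some $M\ge1$, all the sets $T_\lambda^M(\mathcal S)$ lie in one compact subset of $\mathcal S$.

**Lemma 3.4.** For every machine there are a compact $\mathcal K\subset\mathcal S$ and $\gamma>0$ such that every finite or infinite sequence in $\mathcal S$ with

$$|y_0-y_\lambda|<\gamma,\qquad|y_{k+1}-T_\lambda y_k|<\gamma\tag{3}$$

stays in $\mathcal K$. Moreover, the points $z_k$ of $Q$ nearest to $\pi\rho(y_{j_0+kjm})$ satisfy (1).

*Proof.* Fix a compact set of starting points and a number of steps. By uniform continuity, a sequence with errors below $\gamma$ stays as close as we wish to the exact orbit for that many steps, provided $\gamma$ is small. This holds uniformly in $\lambda$.

Let $\mathcal K_0$ be a compact neighbourhood of the set in (M2) and of all the $y_\lambda$. Let $\mathcal K$ be a compact neighbourhood of $\bigcup_\lambda\bigcup_{i\le M}T_\lambda^i(\mathcal K_0)$. For small $\gamma$, induction shows that $y_0,y_M,y_{2M},\dots$ lie in $\mathcal K_0$ and all $y_k$ lie in $\mathcal K$.

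Now apply the first observation to $\mathcal K$, and use (M1) and Lemma 3.3. For smaller $\gamma$, the point $\pi\rho(y_{j_0})$ is arbitrarily close to $\lambda$, and $\pi\rho(y_{k+jm})$ is arbitrarily close to $\Psi(\pi\rho(y_k))$. These points are therefore arbitrarily close to $Q$. Since $\Psi$ is uniformly continuous near $Q$, (1) follows. □

We use the lemma as follows. The inputs depend on a small parameter $\varepsilon$, and a *state* in $\mathcal S$ records what is needed to compute the next round. As $\varepsilon\to0$, the first state tends to $y_\lambda$ and the action of a round tends to $T_\lambda$. All limits and estimates are uniform in $\lambda$ and on compact sets of states. For a small fixed $\varepsilon$, induction using Lemma 3.4 then gives (3) for all $k$.

In each construction, $\rho(y_k)$ is a continuous function, independent of $\lambda$, of certain probabilities under the iterate. These probabilities stay bounded away from zero because the states stay in $\mathcal K$. Tietze's extension theorem then supplies $R$, and universality follows.

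## 4. FOUR BASIC SCHEDULES

The table entries below are multiples of powers of $\varepsilon$. As in tropical limits, only the lowest power in each sum matters. Disagreement between the tables makes different entries dominate at different steps.

**Theorem 4.1.** The schedule $(BC,A,C,AB,C,A)$ is universal.

*Proof.* In this proof $\tau$ ranges over all triples in $\{0,\dots,d\}^3$. Put $\kappa_{000}=1$, and set the other undefined coefficients to zero. The values of $A$ and $C$ are the indices $0,\dots,d$ and the triples. The values of $B$ are symbols $b_\tau,h_\tau,\bar b_\tau,\bar h_\tau$, with the bar acting as an involution. Define $f_{BC}=F$ by

$$F(b_\tau,t)=F(h_\tau,s)=\varepsilon^2,\qquad F(b_\tau,\tau)=F(h_\tau,\tau)=\varepsilon^3,$$
$$F(\bar b_\tau,r)=\kappa_\tau+\varepsilon,\qquad F(\bar h_\tau,\tau)=\varepsilon^{-1},$$

with all other entries $\varepsilon^6$. Put $f_{AB}(a,b)=F(\bar b,a)$. Let $f_A=f_C=\varphi$, where $\varphi$ is $1$ on indices and $\varepsilon^{-1}$ on triples.

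Suppose that the conditional distribution of $C$ given $AB$ is $P(c\mid b)\propto F(b,c)w_c$, and perform the steps $AB,C,A$. The result is

$$u_a\,f_{AB}(a,b)\,P(c\mid b)\,\frac{\varphi(c)}{\nu(c)},$$

where

$$\nu(c)=\sum_bf_{AB}^{\downarrow B}(b)P(c\mid b),\qquad\Delta(b)=\sum_cP(c\mid b)\frac{\varphi(c)}{\nu(c)},\qquad u_a=\frac{\varphi(a)}{\sum_bF(\bar b,a)\Delta(b)}.$$

The marginal $f_{AB}^{\downarrow B}$ is $O(1)$ at $b_\tau$, asymptotic to $\varepsilon^{-1}$ at $h_\tau$, and $O(\varepsilon^2)$ at barred symbols. Furthermore,

$$P(t\mid b_\tau)\to1,\quad P(\tau\mid b_\tau)\sim\varepsilon\frac{w_\tau}{w_t},\quad P(s\mid h_\tau)\to1,\quad P(\tau\mid h_\tau)\sim\varepsilon\frac{w_\tau}{w_s},$$

and the other entries of these rows are $O(\varepsilon^4)$. Thus $\nu(\tau)\to w_\tau/w_s$. At every index, $\nu$ has order $\varepsilon^{-1}$, since every index is the second component of a triple. It follows that

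$$\Delta(b_\tau)\to w_s/w_t,\qquad\Delta(h_\tau)\to1,$$

while $\Delta=O(\varepsilon^{-1})$ at barred symbols. The latter values are multiplied by $O(\varepsilon^2)$ in the formula for $u$. With $\rho(w)=(w_r/w_0)_{1\le r\le d}$ we obtain

$$u_0\to1,\qquad u_\tau\to1,\qquad(u_1,\dots,u_d)\to\Phi_\lambda(\rho(w)).\tag{4}$$

The conditional distribution of $A$ given $BC$ is now proportional to $F(\bar b,a)u_a$. By symmetry, the steps $BC,A,C$ produce a new $w$ from $u$ by the same map.

From the uniform seed, the first three steps give $w_c=\varphi(c)/F^{\downarrow C}(c)$, so $\rho(w)\to\Phi_\lambda(\mathbf 1)$. Take as states the vectors $u$ at the ends of the rounds. By (4) and Lemma 3.3(c), we have a machine with $j=1$ and $j_0=0$. Finally, $u_r/u_0=p(r,h_\tau,c)/p(0,h_\tau,c)$ can be read from the iterate $p$. □

**Theorem 4.2.** The schedule $(AD,B,A,B)$ is universal with seeds.

*Proof.* The values of $A$ are $0$, $\infty$ and the terms. Let $D$ be binary, and let $B$ take the values $0,\dots,d,*$. Put $L=2d+3$. The seed has the following entries, for $i=0,1$ and every term $\tau$. All other entries are $\varepsilon^{3L}$.

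| $(A,D,B)$ | $q$ |
|---|---|
| $(0,i,0)$ | $1$ |
| $(\tau,0,t)$ | $\varepsilon^{2r+1}$ |
| $(\tau,0,r)$ | $\kappa_\tau\varepsilon^{2r+2}$ |
| $(0,i,*)$ and $(\tau,1,s)$ | $\varepsilon^L$ |
| $(\infty,i,*)$ and $(\tau,1,*)$ | $\varepsilon^{L+1}$ |

The database is

$$f_{AD}(0,i)=1,\quad f_{AD}(\infty,i)=\varepsilon^{L+1},\quad f_{AD}(\tau,0)=\varepsilon^{2r+1},\quad f_{AD}(\tau,1)=\varepsilon^L,$$
$$f_B(0)=2,\quad f_B(r)=\varepsilon^{2r+2}\ \ (r\ge1),\quad f_B(*)=2\varepsilon,$$
$$f_A(0)=2,\quad f_A(\tau)=\varepsilon^2,\quad f_A(\infty)=2\varepsilon^{2-L}.$$

Every iterate has the form $q(a,i,b)u(a,i)w_b$. The state is $w$, normalized by $w_0=1$. Put $x=\rho(w)=(w_1,\dots,w_d)$. A round acts as follows.

1. The step $AD$ gives $u(0,i)\to1$, $u(\infty,i)\to1/w_*$, $u(\tau,0)\to1/x_t$ and $u(\tau,1)\to1/x_s$.
2. The step $B$ gives a factor $w'$ with $w'_0\to1$ and $w'_*\sim\varepsilon^{1-L}$. Each $w'_r$ has a finite positive limit. Indeed, since $t<r$ in every term, the leading entries with $B=r$ are those of order $\varepsilon^{2r+2}$.
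3. Among the entries with $A=\tau$, the leading one is now $(\tau,1,*)$, with mass asymptotic to $\varepsilon^2/x_s$. The step $A$ therefore multiplies the entries with $A=0,\tau,\infty$ by factors asymptotic to $1$, $x_s$ and $\varepsilon^{-L}w_*$, respectively.
4. In the second step $B$, the leading entries with $B\ne*$ are the same as before. Those with $B=*$ are now $(\infty,i,*)$. The new factor satisfies
$$w''_0\to1,\qquad w''_*\to1,\qquad w''_r\to\Big(\sum_{s,t}\kappa_{rst}\,x_s/x_t\Big)^{-1}.$$

The limit map is $(x,w_*)\mapsto(\Phi_\lambda(x),1)$, and the first state is $\mathbf 1$. This is a machine with $j=j_0=2$, and $x_r=\varepsilon^{-3L}p(0,0,r)/p(0,0,0)$. □

**Theorem 4.3.** The schedule $(AD,B,A,C)$ is universal with seeds.

*Proof.* Let $A$ be binary, and let $B$ and $C$ take the values $0,\dots,d$. The values $i$ of $D$ are $0$ and the terms; let $N$ be their number. The seed has the following entries, and all others are $\varepsilon^5$.

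| $(A,D,B,C)$ | $q$ |
|---|---|
| $(1,0,0,0)$ | $1$ |
| $(1,\tau,0,s)$ | $\varepsilon$ |
| $(1,\tau,r,t)$ | $\kappa_\tau\varepsilon^2$ |
| $(0,i,0,0)$ | $\varepsilon^3$ |
| $(0,0,r,r)$, $r\ge1$ | $\varepsilon^4$ |

With $r\ge1$, put

$$f_{AD}(1,0)=1,\quad f_{AD}(1,\tau)=\varepsilon,\quad f_{AD}(0,i)=\varepsilon^3,\qquad f_B(0)=1,\quad f_B(r)=\varepsilon^2,$$
$$f_A(1)=1,\quad f_A(0)=N\varepsilon^{-2},\qquad f_C(0)=N\varepsilon^{-2},\quad f_C(r)=\varepsilon^{-1}.$$

Every iterate has the form $q\,u(a,i)v_bw_c$. The state is $(v,w)$, normalized by $v_0=w_0=1$. Define $x=\rho(v,w)$ by $x_r=1/w_r$.

The step $AD$ gives $u(1,\tau)\to x_s$, and all other values of $u$ tend to $1$. The step $B$ gives $v'_0\to1$ and $(v'_r)_{r\ge1}\to\Phi_\lambda(x)$. The step $A$ multiplies the entries with $A=1$ and $A=0$ by factors asymptotic to $1$ and $\varepsilon^{-5}$. The last two rows of the table then dominate in the step $C$, which gives $w'_0\to1$ and $v'_rw'_r\to1$.

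Again we have a machine with first state $\mathbf 1$ and $j=j_0=2$, and $x_r=\varepsilon^2p(0,0,0,0)/p(0,0,0,r)$. □

**Theorem 4.4.** For every $l\ge3$, the schedule $(A_1A_2,A_2A_3,\dots,A_lA_1)$ is universal.

The proof is in the Appendix.

## 5. EXPRESSIONS WITH REPEATED SETS

A *relay* in $\mathcal H$ consists of sets $Y_1,Y_2,Y_3,Y_4\in\mathcal H$ and variables $A\in Y_1\cap Y_2$ and $C\in Y_3\cap Y_4$ such that

- $Y_2\cap Y_3$ is contained in neither $Y_1$ nor $Y_4$, and
- no set of $\mathcal H$ contains both $A$ and $C$.

The simplest example is $\{DA,AB,BC,CE\}$. If intersecting all sets with a subset of $V$ yields a system with a relay, then $\mathcal H$ itself has one.

**Lemma 5.1.** Let $\mathcal H$ be acyclic, without a relay, and with $V\notin\mathcal H$. There is a nonempty proper subset $W$ of $V$ such that all sets meeting $W$ have the same part outside $W$.

*Proof.* Let $X$ and $Y$ be adjacent in a junction tree of the maximal sets, and put $S=X\cap Y$. Delete $S$ from the graph of $\mathcal H$. Let $W_X$ and $W_Y$ be the components containing the nonempty sets $X-S$ and $Y-S$. They are distinct by the junction property. Every set meeting $W_X$ lies in $W_X\cup S$. If all such sets contain $S$, we may take $W=W_X$. The same applies to $W_Y$.

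Suppose that neither choice works. Among the sets meeting $W_X$, some contain $S$ and some do not. Since $W_X$ is connected, some $A\in W_X$ belongs both to a set $Y_2\supseteq S$ and to a set $Y_1\not\supseteq S$. Similarly, some $C\in W_Y$ belongs to sets $Y_3\supseteq S$ and $Y_4\not\supseteq S$. The variables $A$ and $C$ lie in different components, so no set contains both. This is a relay, a contradiction. □

**Theorem 5.2.** For positive databases on arbitrary finite domains and the uniform seed, the following are equivalent.

(a) For every schedule over $\mathcal H$ and every database, the iterates have a limit cycle.

(b) For every schedule $\alpha$ over $\mathcal H$ and every finite sequence $\beta$ of sets of $\mathcal H$, the expressions $\theta(\beta\alpha)$ and $\theta(\alpha)$ are equivalent.

(c) $\mathcal H$ is acyclic and has no relay.

If these conditions hold, then $p_{k+n}=p_k$ for every schedule of length $n$ and all $k\ge n$. If they fail, some schedule using each set at most twice is universal.

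*Proof.* (c) ⇒ (b). We use induction on $|V|$, allowing empty sets and different distributions at different occurrences of a set. If $V$ occurs in $\alpha$, that step erases all dependence on earlier steps.

Otherwise take $W$ from Lemma 5.1. The uniform seed factorizes as in Lemma 2.2. The process thus splits into one process on $V-W$ and several on $W$, all with uniform seeds. Their set systems are acyclic and have no relay. By induction, none of their results depends on $\beta$, and so neither does their product.

(b) ⇒ (a). For $k\ge n$, the last $n$ steps form a schedule, so they determine $p_k$. Hence $p_{k+n}=p_k$.

By Lemma 3.1, it remains to find a universal schedule when (c) fails. There are three cases.

*Case 1: there is a relay.* Introduce new variables $A,B,C$ with carriers $\{A\}$, $Y_2\cap Y_3$ and $\{C\}$. The sequence $(Y_3,Y_1,Y_4,Y_2,Y_4,Y_1)$ has traces $(BC,A,C,AB,C,A)$. Every trace is contained in $AB$ or $BC$.

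*Case 2: the graph has a chordless cycle $A_1,\dots,A_l$ with $l\ge4$.* Use the carriers $\{A_i\}$. Every trace is contained in an edge of the cycle, and every edge is a trace. Choose one set for each edge, in cyclic order.

*Case 3: some clique lies in no set.* A minimal such clique has at least three variables. Partition it into three nonempty carriers. By minimality, every pair of the new variables is a trace, and no trace contains all three. Choose one set for each pair, in cyclic order.

In each case, insert every unused set into a segment ending with a chosen set whose trace contains its own. The resulting schedule contracts to the schedule of Theorem 4.1 or 4.4. It is universal by Lemma 3.2. □

**Example 5.3.** The edge set of a graph satisfies (c) exactly when the graph is a forest with no path of four edges.

**Corollary 5.4.** The schedule $(BC,AD,CE,AB,CF,AG)$, which lists each edge of a tree once, is universal.

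*Proof.* With carriers $\{A\},\{B\},\{C\}$, it contracts to the schedule of Theorem 4.1. □

Thus ordinary proportional fitting of six positive two-way tables on a tree, started from the uniform distribution, need not have any asymptotic period.

## 6. STAR-LIKE SET SYSTEMS

A star-like system satisfies the conditions of Theorem 5.2: it is acyclic, and its centre contains every variable shared by two sets. Arbitrary seeds require more.

**Theorem 6.1.** The iterates have a limit cycle for every schedule over $\mathcal H$, every positive database and every positive seed if and only if $\mathcal H$ is star-like with centre $X$ for every maximal $X\in\mathcal H$. Otherwise some schedule of length $|\mathcal H|+1$ is universal with seeds.

*Proof.* (*If*) Let $K$ be the intersection of the maximal sets. Any two distinct maximal sets meet exactly in $K$, and every other set lies in $K$. Lemma 2.2 applies to every seed, with $W=V-K$.

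Each step on a maximal set $X$ resets the marginal on $K$ to $f_X^{\downarrow K}$. So this marginal is periodic after the first round. Given a $K$-tuple $v$, the conditional distribution on $W$ is fitted to the distributions $f_X(\cdot\mid v)$ on the pairwise disjoint sets $X-K$. Their product is a common extension, so the conditional distributions converge by Theorem 1.1.

(*Only if*) Suppose that a maximal set $X$ misses a variable that belongs to two distinct sets $Y$ and $Z$. We may choose $Y$ maximal. Introduce a new variable $A$ carried by that variable, and new variables $D$ and $B$ with carriers $Y$ and $X$.

By maximality, the traces of $Y,X,Z$ are $AD,B,A$, and every other trace is contained in $\{A\}$. List the other sets first, followed by $Y,X,Z,X$. This schedule contracts to $(AD,B,A,B)$. Apply Theorem 4.2 and Lemmas 3.2 and 3.1. □

By Theorem 6.5 of [10], the condition can also be stated as follows: for each maximal key, all repetition-free compositional expressions with base scheme $\mathcal H$ are equivalent.

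## 7. ORDERINGS OF A REDUCED SET SYSTEM

We now fix the order, and let each set occur once per round. An ordering $(X_1,\dots,X_n)$ is a *junction path* if $X_i\cap X_k\subseteq X_j$ whenever $i<j<k$.

**Lemma 7.0.** Let $(X_1,\dots,X_n)$ be a junction path, and let $h$ be the value of $(\cdots(X_n\triangleright X_{n-1})\triangleright\cdots)\triangleright X_1$ for a positive database. For every positive seed $q$, the iterates have a limit cycle. Moreover, $p_{kn}$ converges to the $I$-projection of $q$ onto the set of distributions having the marginals $h^{\downarrow X_i}$, $1\le i\le n$.

*Proof.* For $i<n$ put $S_i=X_i\cap X_{i+1}$. Since $S_i=X_i\cap(X_{i+1}\cup\dots\cup X_n)$, we have

$$h^{\downarrow X_i}=\varphi_if_{X_i},\qquad\text{where }\varphi_i=h^{\downarrow S_i}/f_{X_i}^{\downarrow S_i}\text{ for }i<n\text{ and }\varphi_n=1.$$

Let $p'_k$ be the iterates from $q$ for the consistent database $(h^{\downarrow X_i})$. Each $\varphi_i$ depends only on variables of the next set. Remark 2.1 and induction give $p'_{kn+i}=\varphi_ip_{kn+i}$ for $1\le i\le n$. Now apply Theorem 1.1 to $(p'_k)$. □

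**Theorem 7.1.** Let $\alpha$ be an ordering of a reduced set system. Its iterates have a limit cycle for every positive database and every positive seed if and only if some rotation of $\alpha$ is a junction path. Otherwise $\alpha$ is universal with seeds.

*Proof.* Omitting the first few steps rotates the schedule and replaces the seed by a positive iterate. So sufficiency follows from Lemma 7.0. The readings in Section 4 begin only after a full round. For the converse it is therefore enough to prove that some rotation is universal with seeds by means of those constructions.

Suppose that no rotation is a junction path, so that $n\ge3$. Place the positions $1,\dots,n$ on a circle. For nonempty $T\subseteq V$, put $I(T)=\{i:T\subseteq X_i\}$. Call a set of positions an *arc* if it is cyclically consecutive, allowing the empty set and the whole circle.

*Case 1: some $I(T)$ is not an arc.* Choose $i\in I(T)$ with $i+1\notin I(T)$. Let $j$ be the next position in $I(T)$, and let $k$ be the first position after $j$ outside $I(T)$. Since $I(T)$ is not an arc, $k$ is reached before returning to $i$.

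Give new variables $A,D,B,C$ the carriers $T,X_i,X_{i+1},X_k$. As the system is reduced, the traces from position $i$ to position $k$ are

$$AD,\ B,\ \emptyset,\dots,\emptyset,\ A,\dots,A,\ C,$$

and all remaining traces are contained in $\{A\}$. The rotation ending at $k$ contracts to $(AD,B,A,C)$. Apply Theorem 4.3 and Lemma 3.2.

*Case 2: every $I(T)$ is an arc.* For each variable $A$ that is missing from some set, let $P_A$ be the closed circular arc running through the positions in $I(A)$. These arcs cover the circle. Otherwise, cutting the circle between two consecutive positions at an uncovered point would give a junction path.

Choose a minimal subcover. It cannot consist of two arcs $P_A,P_B$. If it did, both endpoints of $P_A$ would lie in $I(AB)$. They would be separated on one side by a position outside $I(A)$, and on the other by a position outside $I(B)$. Then $I(AB)$ would not be an arc.

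So the subcover is $P_{A_1},\dots,P_{A_l}$ with $l\ge3$, numbered by starting points. By minimality, no arc contains another, no two cover the circle, and no point lies in three arcs. Consecutive arcs meet in at least one position.

Use the carriers $\{A_i\}$. Around the circle we see a nonempty run of traces $A_1A_2$, possibly some traces $A_2$, a nonempty run of traces $A_2A_3$, and so on. Hence a rotation contracts to $(A_1A_2,\dots,A_lA_1)$. Apply Theorem 4.4 and Lemma 3.2. □

**Example 7.2.** The ordering $(AB,BC,AD,BE)$ has the running intersection property, and its set system is star-like with centre $AB$. From the uniform seed its iterates are periodic after one round. However, $I(A)=\{1,3\}$ is not an arc, so the ordering is universal with seeds.

## 8. CLOSING NOTE

All three characterizations can be tested in polynomial time. Acyclicity is tested as in [12], and the other conditions by direct enumeration.

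The domains in our constructions depend on the map being imitated and on the accuracy, and we have not tried to make them small. The following questions remain open here:

- Which schemes guarantee a limit cycle when all variables are binary?
- Which individual schedules guarantee one for the uniform seed?
- What are the corresponding characterizations over the other semifields considered in [10]?

## 9. APPENDIX

We prove Theorem 4.4. We first build a machine from three partitions of a finite set, and then realize it by positive tables on a cycle.

### 9.1. Three partitions

Add the term $(0,0,0)$ with coefficient $1$, and regard (2) as a map on positive vectors $(x_0,\dots,x_d)$, with $\Phi_0=1$. We arrange *gates* in nine cyclically ordered layers and connect them by *cells*. Each cell enters one gate. A *wire* is a cell leaving one gate of the preceding layer, and it has weight $1$ unless otherwise stated. A *product cell* leaves two gates, one in each of the two preceding layers.

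| Layer | Gates | Incoming cells | Intended values |
|---|---|---|---|
| 2 | one per index $r$ | wire from gate $r$ of layer 1 | $x_r$ |
| 3 | two per term $\tau$ | wire from gate $s$, respectively $t$, of layer 2 | $1/x_s,\ 1/x_t$ |
| 4 | one per term $\tau$ | wire from the first gate $\tau$ of layer 3 | $x_s$ |
| 5 | one per term $\tau$ | product cell from the second gate $\tau$ of layer 3 and gate $\tau$ of layer 4 | $x_t/x_s$ |
| 6 | one per index $r$ | wire of weight $\kappa_\tau$ from each gate $\tau=(r,s,t)$ of layer 5 | $1/\Phi_r$ |
| 7, 8, 9, 1 | one per index $r$ | wire from gate $r$ of the preceding layer | $\Phi_r,\ 1/\Phi_r,\ \Phi_r,\ 1/\Phi_r$ |

The cells entering or leaving a gate of layer $i$ form a *block*, whose *class* is $i$ modulo $3$, taken in $\{1,2,3\}$. Each wire lies in two such blocks, and we make it a singleton block in the remaining class. Each class is then a partition of the cells. By inspection, two distinct cells share at most one block.

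Assign a *target* to each block. A gate block in layer $i$ has target $\varepsilon^i$ for $i\le8$, and target $1$ for $i=9$. The singleton block of a wire of weight $\kappa$ entering layer $i$ has target $\kappa\varepsilon^i$ for $i\ge2$, and target $\varepsilon^{10}$ for $i=1$. A round treats the classes $1,2,3$ in turn, rescaling the masses in each block to have the target sum.

Write the mass of a cell $\omega$ as $\varepsilon^{\ell(\omega)}y(\omega)$. The *level* $\ell(\omega)$ is the number of the layer that $\omega$ enters, with two exceptions. A wire entering layer 9 has level $0$ just after the class 3 step. A wire entering layer 1 has level $10$ just after the class 2 step.

When a gate block is treated, its incoming cells have strictly lower level than its outgoing cells. Define the *value* of the gate to be the sum of $y$ over its incoming cells. As $\varepsilon\to0$, the step divides $y$ throughout the block by this value. A singleton step resets $y$ to the weight of the wire. Hence the round map $T_{\lambda,\varepsilon}$ on positive vectors $y$ converges, uniformly on compact sets, to a continuous map $T_\lambda$.

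Under $T_\lambda$, a wire is reset, is divided by the value of the gate it leaves, and then contributes to the gate it enters. A product cell is reset to $1$ by the gate it enters, since it is the only incoming cell there. It is then divided by the values of the two gates it leaves.

From any state $y$, gate $r$ of layer 2 takes at the second step the value

$$x_r=\frac{y(\text{wire entering gate }r\text{ of layer }2)}{y(\text{wire entering gate }r\text{ of layer }1)}.$$

The cells entering the following layers are reset before they are used, so these layers successively take the values in the table. With $\rho(y)=(x_r/x_0)_{1\le r\le d}$, we obtain

$$\rho\circ T_\lambda^3=\Phi_\lambda\circ\rho.\tag{5}$$

After sufficiently many rounds, $x_0=1$, and every coordinate of $y$ is a positive continuous function of $\lambda$ and the last few values of $\rho$. So (M2) follows from Lemma 3.3(c).

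### 9.2. Tables on the cycle

Let $\mathcal I$ consist of the following sets of blocks:

- for each cell $\omega$, the set $I_\omega$ of its three blocks;
- each pair $\{a,b\}$ of disjoint blocks of classes 1 and 2.

Give every variable the domain $\prod_{I\in\mathcal I}\{1,\dots,N_I\}$, with $N_I\ge3$ to be chosen. The *pattern* of a pair of values is the set of coordinates in which they agree. For a block $a$, put $E_a=\{I:a\in I\}$. Distinct blocks of the same class have distinct patterns.

Let $a,b,c$ be blocks of classes $1,2,3$. Three values with pairwise patterns $E_a,E_b,E_c$ exist if and only if no $I$ contains exactly two of $a,b,c$. This holds for the blocks of a cell, because distinct cells share at most one block. Conversely, the condition forces $a$ and $b$ to share a cell $\omega$, and then forces $c\in I_\omega$.

Each of the $l$ tables is constant on patterns, so it suffices to give the total mass of each pattern. In the first $l-3$ tables, the pattern $\mathcal I$ (equality) has mass $1$. The last three tables correspond to the classes $1,2,3$, and in them $E_a$ has the target mass of $a$. Call these patterns *admissible* for their tables. Every other pattern has mass $\eta>0$.

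A tuple is *good* if all its $l$ patterns are admissible, and *bad* otherwise. The good tuples fall into nonempty sets $O_\omega$, one for each cell. We define the mass of $\omega$ to be the mass of $O_\omega$, which determines the state $y$.

All iterates are invariant under the group $\prod_I\operatorname{Sym}(N_I)$ acting simultaneously on all variables. This group is transitive on values, and its orbits on pairs are the patterns. A step therefore multiplies all tuples having a given pattern by the ratio of its prescribed mass to its current mass. If bad tuples are ignored, the first $l-3$ steps only rescale the cells by a common factor, and a round acts as $T_{\lambda,\varepsilon}$.

### 9.3. The first round

Every table has uniform one-variable marginals. Hence, from the uniform seed, $p_{l-1}$ is proportional to the product of the first $l-1$ tables. Let $\omega$ have blocks $a,b,c$. As $\eta\to0$, the mass of $O_\omega$ under $p_{l-1}$ becomes proportional to

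$$\operatorname{target}(a)\operatorname{target}(b)\prod_{\omega'\in c-\{\omega\}}\frac1{N_{I_{\omega'}}-1}\ \prod_{I\cap\{a,b,c\}=\emptyset}\frac{N_I-2}{N_I-1}.\tag{6}$$

Indeed, in a coordinate $I$ containing $a$ or $b$, the first two patterns determine the third. In any other coordinate, the third pair agrees with probability $1/(N_I-1)$.

Let $1/\varepsilon\ge2$ be an integer, and let $\operatorname{ord}(a)$ be the exponent of $\varepsilon$ in the target of $a$. Using the levels just before the class 3 step, choose

$$N_{I_\omega}=1+\varepsilon^{\,\ell(\omega)-\operatorname{ord}(a)-\operatorname{ord}(b)-11},$$

and put $N_I=1+\varepsilon^{-1}$ for the other coordinates. These integers do not depend on $\lambda$, and they tend to infinity as $\varepsilon\to0$.

Up to a factor depending only on $c$, expression (6) is now asymptotic to $\varepsilon^{\ell(\omega)}y^\circ(\omega)$. Here $y^\circ$ equals the weight on wires entering layer 6, and equals $1$ elsewhere. The class 3 step removes the factor depending on $c$.

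Letting first $\eta\to0$ and then $\varepsilon\to0$, the state after one round therefore tends to the state $y_\lambda$ obtained from $y^\circ$ by the limiting class 3 step. All wires entering layers 1 and 2 have $y_\lambda=1$, so $\rho(y_\lambda)=\mathbf 1$. By (5), we have a machine with $j=j_0=6$.

For fixed $\varepsilon$, the bad mass after this round is $O(\eta)$. Tuples inadmissible for the last table receive total mass $O(\eta)$ in the last step. The other bad tuples have mass $O(\eta)$ under $p_{l-1}$ and are multiplied by bounded factors.

### 9.4. Later rounds

Take $\mathcal K$ and $\gamma$ from Lemma 3.4. Fix $\varepsilon$ so small that $T_{\lambda,\varepsilon}$ is within $\gamma/2$ of $T_\lambda$ on $\mathcal K$, and the limit of the first state as $\eta\to0$ is within $\gamma/2$ of $y_\lambda$. The constants below may depend on $\varepsilon$, but not on $\eta$, $\lambda$ or the round.

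Suppose that a round begins with state $y\in\mathcal K$ and small bad mass $\beta$. While the cell masses are bounded below, a step multiplies tuples with admissible pattern by bounded factors, and leaves total mass $O(\eta)$ on the others. Thus a set of tuples of mass $\mu$ has mass $O(\mu+\eta)$ after the step.

By induction over the $l$ steps, the bad mass remains $O(\beta+\eta)$, and the cell masses stay within $O(\beta+\eta)$ of those computed without bad tuples. In particular they remain bounded below, and the new state is

$$T_{\lambda,\varepsilon}(y)+O(\beta+\eta).$$

Every bad tuple is inadmissible at some step. The tuples inadmissible at a given step have mass $O(\eta)$ just after it, and hence also at the end of the round. So the new bad mass is $O(\eta)$, with a constant independent of $\beta$.

For a sufficiently small fixed $\eta>0$, induction on the rounds now gives (3). The cell masses stay bounded away from zero, and $\rho$ is a fixed continuous function of their ratios. Lemma 3.4 completes the proof. □
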